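# On controller forms without input shifts for linear hyperbolic MIMO systems with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecklebe and Woittennek derived a controller form for uncoupled transport equations attached to a controllable boundary ODE. Their form contains delays and predictions of the input. We show that, on smooth trajectories, both can always be removed at the price of a static boundary feedback and finitely many input derivatives. No rank condition on the boundary matrices is needed, and the transport lengths of the form become unique. With constant in-domain couplings and a finite-dimensional boundary compensator, the shifts can be removed if and only if certain subspaces, found by Gaussian elimination, have rational bases. For distinct velocities and generic couplings, the least possible shift in the state transformation is determined exactly. Finally, the form is computed for two unequal strings joined by a mass, where a derivative cannot be avoided.

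## I. Introduction

In a controller form, feedback design reduces to the assignment of boundary values. For hyperbolic systems this idea goes back to Russell [1]. A flatness-based hyperbolic controller form (HCF) for SISO systems with boundary dynamics, in which a transport equation drives an integrator chain, is given in [2].

Ecklebe and Woittennek [3] treat MIMO systems without in-domain coupling, under rank conditions on both boundary matrices. They keep the flat output of the boundary ODE and transform the input. The result is a *quasi* controller form with input delays and predictions, and they leave open both the removal of the delays and the inclusion of couplings. Schmidt, Gehring and Irscheid [4] obtain a form with input predictions for a Timoshenko beam and ask whether another choice of state avoids them. In backstepping, unequal transport times have been handled by infinite-dimensional dynamic extensions [5].

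This paper decides when all shifts can be removed. Throughout, the coefficients are constant, the boundary ODE is controllable, trajectories are smooth, and a finite-dimensional compensator is allowed at the actuated boundary. Without couplings, and hence for the whole class of [3], a shift-free form always exists. With couplings, we give a necessary and sufficient algebraic condition (Theorem 8). If it fails, we bound the unavoidable shift from both sides (Theorem 9). The bounds coincide for distinct velocities and generic couplings (Corollary 10). Unlike the form in [3], ours may contain input derivatives, and the state transformation is not claimed to be bounded in $L^2$.

The approach is to change the flat output. We first apply the elimination that Hu and Olive [7] use to compute minimal control times (see also [6]), but to a frequency-dependent reflection matrix instead of a constant one. This gives a parametrisation with the correct shifts, which is defined only for large frequencies. Birkhoff's factorisation theorem [8] then turns it into a flat parametrisation.

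Section II fixes the setting and Section III defines the form. Section IV contains the main results, and Section V treats the benchmark of [3].

## II. Preliminaries

### A. Notation

Operators are identified with their symbols, so that $s$ is the time derivative and $e^{s\tau}$ is the prediction by $\tau$. The ring of convolutions with real, compactly supported distributions is $\mathcal E'$. For $\kappa\in\mathbb Z^m$ we put $s^\kappa=\operatorname{diag}(s^{\kappa_i})$.

Let $\mathcal O$ be the ring of functions that are holomorphic for large $|s|$ and have real Laurent coefficients. Those with at most a pole at infinity form a field $\mathcal K\supset\mathbb R(s)$. A matrix over $\mathcal K$ is *proper* if it is bounded at infinity, and *biproper* if its value there is invertible. A subspace of $\mathcal K^m$ is *rational* if it has a basis in $\mathbb R(s)^m$.

### B. System class

Consider
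$$
\begin{aligned}
\dot\xi(t)&=F\xi(t)+Bx^-(0,t),&&\text{(1a)}\\
\partial_tx(z,t)&=\Lambda\partial_zx(z,t)+Ax(z,t),\quad z\in(0,1),&&\text{(1b)}\\
x^+(0,t)&=Q_0x^-(0,t)+C\xi(t),&&\text{(1c)}\\
x^-(1,t)&=Q_1x^+(1,t)+u(t).&&\text{(1d)}
\end{aligned}
$$
Here $\xi$, $x^-$ and $x^+$ have $n\ge0$, $m\ge1$ and $p\ge0$ components, and $x=(x^-,x^+)$. We write
$$\Theta=\Lambda^{-1}=\operatorname{diag}(\tau_1^-,\dots,\tau_m^-,-\tau_1^+,\dots,-\tau_p^+),\qquad 0<\tau_1^\pm\le\tau_2^\pm\le\cdots.$$
All matrices are real and constant, and $(F,B)$ is controllable. The class of [3] is the case $A=0$, $\operatorname{rank}Q_0=\operatorname{rank}Q_1=p$.

A *trajectory* is a smooth solution on $t\in\mathbb R$. Its state is $X(t)=(\xi(t),x(\cdot,t))$, and $\mathcal X$ is the set of all states of trajectories.

### C. Parametrisation by a flat output

The controllable ODE has a flat output $y_0(t)\in\mathbb R^m$ that is a linear function of $\xi(t)$ and $x^-(0,t)$. It satisfies $\xi=Ny_0$ and $x^-(0,\cdot)=Dy_0$ with polynomial matrices $N,D$, where $\deg\det D=n$ and $ND^{-1}=(sI-F)^{-1}B$. Put $H=Q_0D+CN$ and $M(s)=\Theta(sI-A)$. Solving (1b) as a Cauchy problem in $z$ gives
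$$\xi=Ny_0,\qquad x(z,\cdot)=\Pi(z)y_0,\qquad \Pi(z)=e^{zM}\begin{pmatrix}D\\H\end{pmatrix}.\tag{2}$$
The entries of $\Pi(z)$ lie in $\mathcal E'$, and (2) is a bijection between $C^\infty(\mathbb R)^m$ and the trajectories. A *flat output* of (1) is any $y=U^{-1}y_0$ with $U\in GL_m(\mathcal E')$.

### D. Benchmark system

The example of [3], taken from [11], consists of two strings of lengths $l_1<l_2$ joined by a mass, which we normalise to one. With $r$ the distance from the mass and $q_0$ its position,
$$\partial_t^2q_i=\partial_r^2q_i,\qquad q_i(0,t)=q_0(t),\qquad \partial_rq_i(l_i,t)=u_i(t),\qquad i=1,2,$$
and $\ddot q_0=\partial_rq_1(0,\cdot)+\partial_rq_2(0,\cdot)$.

The variables $x_i^\mp(z,t)=\frac12(\partial_t\pm\partial_r)q_i(l_iz,t)$ and $\xi=(q_0,\dot q_0)$ give (1) with $A=0$, $\tau_i^\pm=l_i$ and $Q_1=-Q_0=I$. The traces $w_i^\mp=x_i^\mp(0,\cdot)$ satisfy
$$\ddot q_0=2(w_1^-+w_2^-)-2\dot q_0,\qquad w_i^+=\dot q_0-w_i^-.\tag{3}$$

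## III. A shift-free hyperbolic controller form

### A. Window states

A flat output $y$ and lengths $\hat\tau_1,\dots,\hat\tau_m>0$ define the *window state*
$$\eta(t)=\big(y_i(t+\cdot)|_{[0,\hat\tau_i]}\big)_{i=1}^m.$$
We say that it has *shift* $h\ge0$ if there is a compact interval $J\ni0$ of length $h$ such that every trajectory satisfies
$$X|_J=0\ \Rightarrow\ \eta(0)=0,\qquad\qquad \eta|_J=0\ \Rightarrow\ X(0)=0.\tag{4}$$
By linearity and time invariance, each of the two states at time $t$ is then determined by the other on $t+J$. For $J=[0,h]$, computing $\eta(t)$ requires $X(t)$ and the input on $[t,t+h]$. For $h=0$, the map $X(t)\mapsto\eta(t)$ is a bijection from $\mathcal X$ onto $\prod_iC^\infty[0,\hat\tau_i]$.

### B. Definition

Given integers $\nu_i\ge0$, a window state has the coordinates
$$\eta^{\rm O}_i(t)=\big(y_i(t),\dots,y_i^{(\nu_i-1)}(t)\big)^\top,\qquad\eta_i^{\rm P}(\tau,t)=y_i^{(\nu_i)}(t+\tau),\quad\tau\in[0,\hat\tau_i].$$
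Thus $\partial_t\eta_i^{\rm P}=\partial_\tau\eta_i^{\rm P}$, and $\eta_i^{\rm P}(0,t)$ drives the integrator chain with state $\eta_i^{\rm O}$.

A *shift-free HCF* is a window state of shift $0$ whose boundary conditions read
$$\eta_i^{\rm P}(\hat\tau_i,t)=-\sum_{j=1}^m\Big(\int_{[0,\hat\tau_j)}\eta_j^{\rm P}(\tau,t)\,d\alpha_{ij}(\tau)+a_{ij}^\top\eta_j^{\rm O}(t)\Big)+v_i(t),\tag{5}$$
$$v=\mathcal B^-(s)\,x^-(1,\cdot)+\mathcal B^+(s)\,x^+(1,\cdot).\tag{6}$$
Here the $\alpha_{ij}$ are finite signed measures and the $a_{ij}$ are constant vectors. The matrices $\mathcal B^\mp$ are polynomial, $\det\mathcal B^-\ne0$, and both $(\mathcal B^-)^{-1}$ and $(\mathcal B^-)^{-1}\mathcal B^+$ are proper.

With respect to $v$, (5) is the classic controller form of [3, Sec. III-B]. The input $u$ is generated by the proper finite-dimensional compensator
$$u=(\mathcal B^-)^{-1}v-\big((\mathcal B^-)^{-1}\mathcal B^++Q_1\big)x^+(1,\cdot).$$

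### C. State space

Under the first rank condition of [3], the set $\mathcal X$ is as large as possible. Call a smooth state *compatible* if it satisfies (1c) together with all its formal time derivatives, computed from (1a) and (1b).

**Lemma 1.** *Let $\operatorname{rank}Q_0=p$. Then $\mathcal X$ is the set of compatible smooth states, and it is dense in $\mathbb R^n\times L^2(0,1)^{m+p}$. For every window state of shift $0$ there is an integer $r$ such that, for all $k\ge0$,*
$$\|\eta(t)\|_{C^k}\le c_k\|X(t)\|_{C^{k+r}},\qquad\|X(t)\|_{C^k}\le c_k\|\eta(t)\|_{C^{k+r}}.$$

*Proof.* States of trajectories are compatible. Conversely, given a compatible state, Borel's lemma provides a smooth $x^-(1,\cdot)$ whose derivatives at $t=0$ are the formal ones. Integration along the characteristics gives a solution for $t\ge0$. It is smooth because the compatibility conditions of all orders hold.

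For $t\le0$, complete $Q_0$ to an invertible matrix by rows $Q'$, and prescribe $x^+(1,\cdot)$ and $Q'x^-(0,\cdot)$ in the same way. Then (1c) can be solved for $x^-(0,t)$, and the same argument applies in reversed time. The two halves join smoothly.

Density follows because $\mathcal X$ contains $\{0\}\times C_c^\infty(0,1)^{m+p}$ and $\xi(0)$ takes every value in (2).

The maps $y\mapsto X(0)$ and $y\mapsto\eta(0)$ are therefore continuous surjections onto Fréchet spaces, and they have the same kernel. The open mapping theorem gives the estimates for $k=0$. Applying these to the time derivatives of a trajectory and using (1a), (1b) gives the others. ∎

## IV. Computation of the controller form

No rank condition is assumed in this section unless stated.

### A. Symbols for large frequencies

Couplings lead to symbols that are not quasipolynomials, so shifts are measured by growth. For $a,b\in\mathbb R$ and $k\in\mathbb Z$, let $\mathcal P_k[a,b]$ consist of those $f\in\mathcal O$ that satisfy, for large $|s|$,
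$$|f(s)|\le c|s|^ke^{b\operatorname{Re}s}\quad(\operatorname{Re}s\ge0),\qquad |f(s)|\le c|s|^ke^{a\operatorname{Re}s}\quad(\operatorname{Re}s\le0).$$
Let $\mathcal P[a,b]$ be the union over $k$, and let the ring $\mathcal P$ be the union over $k,a,b$. Write $\mathcal P^{\le b}$ and $\mathcal P^{\ge a}$ for the elements of $\mathcal P$ that satisfy the first and the second bound, respectively, for some $k$. All indices add under multiplication. For vectors, membership is meant entrywise.

**Lemma 2.**

a) *$\mathcal P[0,0]=\mathcal K$, and $\mathcal P[a,b]=\{0\}$ if $a>b$.*

b) *The entire elements of $\mathcal P[a,b]$ are the operators $(f\varphi)(t)=\langle\phi,\varphi(t+\cdot)\rangle$ with a distribution $\phi$ supported in $[a,b]$. If such an $f$ lies in $\mathcal P_{-1}[a,b]$, then $\phi\in L^2$.*

c) *The ring $\mathcal P$ acts on smooth functions that vanish for $t\ll0$, extending the action of $\mathcal E'$. We have $f\in\mathcal P^{\le b}$ if and only if $f\varphi=0$ on $t\le-b$ whenever $\varphi=0$ on $t\le0$.*

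d) *There is a second such action, on smooth functions that vanish for $t\gg0$. We have $f\in\mathcal P^{\ge a}$ if and only if $f\varphi=0$ on $t\ge-a$ whenever $\varphi=0$ on $t\ge0$.*

*Proof.* If $f\in\mathcal P[a,b]$ with $a\ge b$, then $e^{-sa}f$ is polynomially bounded and hence lies in $\mathcal K$. If $a>b$, it also decays exponentially on the positive real axis, so it vanishes. This gives a).

Part b) is the Paley–Wiener–Schwartz theorem [9, Thm. 7.3.1] together with Plancherel's theorem.

For c), convolve with the inverse Laplace transform taken on a right half-plane. This distribution is supported in $[-b,\infty)$ exactly if $e^{-sb}f$ is polynomially bounded on some right half-plane [10, Ch. VIII]. The choice of half-plane does not matter, since elements of $\mathcal P$ are polynomially bounded on vertical strips for large $|s|$. Time reversal gives d). ∎

### B. A parametrisation with reduced shifts

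We first separate the velocities by standard perturbation theory [12, Ch. II]. For each eigenvalue $\theta$ of $\Theta$, let $P_\theta(s)$ be the spectral projection of $M(s)/s=\Theta-\Theta A/s$ for the eigenvalues near $\theta$. Put
$$V=\sum_\theta P_\theta(s)P_\theta(\infty).$$
The entries of $V$ lie in $\mathcal K$ and are algebraic over $\mathbb R(s)$. Moreover, $V(\infty)=I$ and $P_\theta(s)V=VP_\theta(\infty)$. Hence $V^{-1}MV=s\Theta+R$, where $R$ is proper and commutes with $\Theta$. It follows that
$$\Pi(z)=Ve^{zR}e^{zs\Theta}\begin{pmatrix}\tilde D\\\tilde H\end{pmatrix},\qquad\begin{pmatrix}\tilde D\\\tilde H\end{pmatrix}:=V^{-1}\begin{pmatrix}D\\H\end{pmatrix}.\tag{7}$$
Since $HD^{-1}\to Q_0$ at infinity, we have $\tilde DD^{-1}\to I$. The *reflection matrix* $\tilde Q=\tilde H\tilde D^{-1}$ is thus defined, and $\tilde Q(\infty)=Q_0$. For $A=0$ we have $V=I$, $R=0$ and $\tilde Q=Q_0+C(sI-F)^{-1}B$.

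Next, process the columns of $\tilde Q$ from left to right. Subtract multiples of earlier columns from column $i$ until it either vanishes or has its lowest nonzero entry in a row $\pi(i)$ not used before. The result is $\tilde QS$, with $S$ unit upper triangular over $\mathcal K$.

Put $\beta_i=\tau^+_{\pi(i)}$, or $\beta_i=0$ if column $i$ vanishes, and define
$$\omega_i=\tau_i^-+\beta_i,\qquad E=(e_1,\dots,e_m)=\tilde D^{-1}S,\qquad\mathcal W_a=\operatorname{span}_{\mathcal K}\{e_i:\omega_i\le a\}.\tag{8}$$
The entries of $E$ are algebraic over $\mathbb R(s)$, and they are rational if $A=0$. Finally, let
$$Y=E\operatorname{diag}(e^{s\beta_i}),\qquad\Xi=\begin{pmatrix}\Pi(1)\\I\end{pmatrix}.$$
Note that $(\Xi y_0)(t)=(x(1,t),y_0(t))$ vanishes whenever $X(t)=0$.

**Lemma 3.**

a) *Column $i$ of each of $Y$, $NY$ and $\Pi(z)Y$, $z\in[0,1]$, lies in $\mathcal P[0,\omega_i]$.*

b) *Row $i$ of $Y^{-1}$ equals $f_i\Xi$ for a row $f_i\in\mathcal P^{\le-\omega_i}$, and also $f_i'\Xi$ for a row $f_i'\in\mathcal P^{\ge0}$.*

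*Proof.* a) The claim is clear for $Y$ and $NY$. By (7), the entries of column $i$ of $\Pi(z)Y$ are $\mathcal K$-combinations of
$$S_{ki}\,e^{s(\beta_i+z\tau_k^-)}\qquad\text{and}\qquad(\tilde QS)_{ji}\,e^{s(\beta_i-z\tau_j^+)}.$$
Nonzero terms have $k\le i$ and $j\le\pi(i)$, respectively. Their exponents therefore lie in $[0,\omega_i]$.

b) Let $\tilde D_k$, $\tilde H_j$ and $\epsilon_i$ denote the rows of $\tilde D$, $\tilde H$ and $E^{-1}$. Row $i$ of $Y^{-1}$ is $e^{-s\beta_i}\epsilon_i$. By (7), the rows $e^{s\tau_k^-}\tilde D_k$ and $e^{-s\tau_j^+}\tilde H_j$ are $\mathcal K$-combinations of the rows of $\Xi$.

As $E^{-1}=S^{-1}\tilde D$, the row $\epsilon_i$ is a $\mathcal K$-combination of the $\tilde D_k$ with $k\ge i$. For these $k$ we have $e^{-s(\beta_i+\tau_k^-)}\in\mathcal P^{\le-\omega_i}$, which gives $f_i$.

If $\beta_i=0$, take $f_i'=(0,\epsilon_i)$. Otherwise, $\tilde H=(\tilde QS)E^{-1}$ yields
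$$\tilde H_{\pi(i)}=\sum_{k:\ \pi(k)\ge\pi(i)}(\tilde QS)_{\pi(i),k}\,\epsilon_k,$$
where the coefficient of $\epsilon_i$ is nonzero. By descending induction on $\pi(i)$, the row $\epsilon_i$ is a $\mathcal K$-combination of the $\tilde H_j$ with $j\ge\pi(i)$. For these $j$ we have $e^{s(\tau_j^+-\beta_i)}\in\mathcal P^{\ge0}$, which gives $f_i'$. ∎

### C. Construction of a flat output

In general, $Y$ and $Y^{-1}$ are not entire. We correct this without enlarging the shifts.

**Lemma 4.** *For $T\in GL_k(\mathcal O)$ there are a biproper $Z$ over $\mathcal K$ and $\nu\in\mathbb Z^k$ such that $TZs^\nu$ and its inverse are entire.*

*Proof.* With complex coefficients this is Birkhoff's theorem [8]. Let $U_c$ be the resulting entire factor. The entire vectors $f$ for which $T^{-1}f$ has at most a pole at infinity form the module $\mathcal L=U_c\mathbb C[s]^k$.

This module is invariant under conjugation of the Taylor coefficients. So $\mathcal L=\mathcal L_{\mathbb R}\oplus\mathrm i\mathcal L_{\mathbb R}$, where the real elements $\mathcal L_{\mathbb R}$ form a free $\mathbb R[s]$-module of rank $k$. A basis matrix $U$ of $\mathcal L_{\mathbb R}$ differs from $U_c$ by a unimodular polynomial factor. Hence $U^{\pm1}$ are real and entire, and $U^{-1}T\in GL_k(\mathcal K)$.

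While the leading row coefficient matrix of $U^{-1}T$ is singular, a unimodular row operation over $\mathbb R[s]$ lowers the sum of the row degrees. This sum is bounded below by the degree of the determinant. After absorbing finitely many such operations into $U$, we have $U^{-1}T=s^{-\nu}Z^{-1}$ with $Z$ biproper. ∎

**Lemma 5.** *Let $\kappa\in\mathbb Z^m$, and let $\hat\tau_i>0$ be such that $\operatorname{span}_{\mathcal K}\{e_i:\hat\tau_i\le a\}$ is rational for every $a$. Then there are $\nu\in\mathbb Z^m$ and a matrix $Z$ with*
$$U=Ys^{-\kappa}Zs^\nu\in GL_m(\mathcal E'),\tag{9}$$
$$(Z-Z_\infty)_{ij}\in\mathcal P_{-1}[0,\hat\tau_j-\hat\tau_i],\qquad(Z^{\pm1})_{ij}\in\mathcal P[0,\hat\tau_j-\hat\tau_i].\tag{10}$$
*Here $Z_\infty$ is constant and invertible, and $(Z_\infty)_{ij}=0$ for $\hat\tau_i\ne\hat\tau_j$.*

*Proof.* Within this proof, order the columns by increasing $\hat\tau_i$ and group equal values into blocks. Choose a rational basis adapted to the given subspaces, and make it upper triangular by unimodular polynomial row operations $U_0^{-1}$. Then $T=U_0^{-1}Ys^{-\kappa}$ is block upper triangular.

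Lemma 4, applied to the diagonal blocks, gives $\nu$ and block diagonal matrices $U_1,Z_1$ such that the block diagonal part of $T_1=U_1^{-1}TZ_1$ is $s^{-\nu}$. The matrices $U_1^{\pm1}$ are entire and $Z_1$ is biproper.

We now construct a block upper triangular $Z_2$ with identity diagonal blocks such that $T_1Z_2s^\nu$ is entire. For $\hat\tau_i<\hat\tau_j$, the $(i,j)$ entry of this product is
$$s^{\nu_j-\nu_i}\big((Z_2)_{ij}+g_{ij}\big),\qquad g_{ij}=s^{\nu_i}\sum_{k:\ \hat\tau_k>\hat\tau_i}(T_1)_{ik}(Z_2)_{kj}.$$
Work upwards in each column, so that $g_{ij}\in\mathcal O$ is already known. Let $[g_{ij}]_-$ be the part of its Laurent series with negative powers, and set
$$(Z_2)_{ij}=-[g_{ij}]_-+\int_0^{\hat\tau_j-\hat\tau_i}\psi(\tau)e^{s\tau}\,d\tau\ \in\ \mathcal P_{-1}[0,\hat\tau_j-\hat\tau_i]$$
with a polynomial $\psi$. The first term makes $(Z_2)_{ij}+g_{ij}$ entire, like the correction terms in [3], [13]. Any finite number of moments of $\psi$ can be prescribed. We choose them to cancel the Taylor coefficients at $s=0$ of order less than $\nu_i-\nu_j$.

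Thus $T_1Z_2s^\nu$ is entire with determinant one. With $Z=Z_1Z_2$, the matrix $U=U_0U_1T_1Z_2s^\nu$ and its inverse are entire. The relations (10) hold with $Z_\infty=Z_1(\infty)$, because $Z_2^{-1}=\sum_k(I-Z_2)^k$ is a finite sum. By the formula in (9), $U^{\pm1}$ have entries in $\mathcal P$. Lemma 2b) now gives $U\in GL_m(\mathcal E')$. ∎

**Lemma 6.** *If in addition $|\hat\tau_i-\omega_i|\le h$ for all $i$, then $y=U^{-1}y_0$ and the lengths $\hat\tau_i$ satisfy (4) with $J=[0,h]$.*

*Proof.* By Lemma 3a) and (10), column $j$ of $NU$ and of $\Pi(z)U$ lies in $\mathcal P[0,\hat\tau_j+h]$. These columns are entire. If $\eta|_J=0$, then $y_j$ and all its derivatives vanish on $[0,\hat\tau_j+h]$. Hence $X(0)=0$ by Lemma 2b) and [9, Thm. 2.3.3].

Conversely, let $X|_J=0$. By (1a) and (1b), all time derivatives of $X$ vanish on $J$. The trajectory is therefore the sum of one that vanishes for $t\le h$ and one that vanishes for $t\ge0$.

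By Lemma 3b) and (10), row $j$ of $U^{-1}$ equals $f\Xi$ with $f\in\mathcal P^{\le h-\hat\tau_j}$, and also $f'\Xi$ with $f'\in\mathcal P^{\ge0}$. For the first summand, Lemma 2c) gives $y_j=0$ on $t\le\hat\tau_j$. For the second, Lemma 2d) gives $y_j=0$ on $t\ge0$. Thus $\eta(0)=0$. ∎

### D. An obstruction

The next lemma applies to every flat output.

**Lemma 7.** *Suppose that a window state with lengths $\hat\tau_j$ has shift $h$. Then, for every $a$, there is a rational subspace $\mathcal R$ with*
$$\mathcal W_a\subset\mathcal R\subset\mathcal W_{a+2h}.$$
*After sorting, the lists $(\hat\tau_j)$ and $(\omega_i)$ differ by at most $h$ in each entry.*

*Proof.* Let $y_0=Uy$, $J=[h_0,h_1]$ and $Z=Y^{-1}U$. The second implication in (4) shows that column $j$ of $\Xi U$ lies in $\mathcal P[h_0,\hat\tau_j+h_1]$. The two representations in Lemma 3b) then give
$$Z_{ij}\in\mathcal P[h_0,\ \hat\tau_j-\omega_i+h_1].\tag{11}$$

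Next, let $\varphi$ be smooth and zero for $t\le0$. Define $y_0$ by applying column $i$ of $Y$ to $\varphi$, as in Lemma 2c). By Lemma 3a), $X(t)=0$ for $t\le-\omega_i$. The first implication in (4) then shows that $y_j=(Z^{-1})_{ji}\varphi$ vanishes for $t\le\hat\tau_j-\omega_i-h_1$.

Likewise, if $\varphi$ vanishes for $t\ge0$ and the action of Lemma 2d) is used, then $X(t)=0$ for $t\ge0$, and $y_j$ vanishes for $t\ge-h_0$. Together, these statements give
$$(Z^{-1})_{ji}\in\mathcal P[h_0,\ \omega_i-\hat\tau_j+h_1].\tag{12}$$
By Lemma 2a),
$$Z_{ij}=0\ \text{ if }\ \omega_i>\hat\tau_j+h,\qquad(Z^{-1})_{ji}=0\ \text{ if }\ \hat\tau_j>\omega_i+h.\tag{13}$$
Since $Z$ is invertible, $\#\{j:\hat\tau_j\le a\}\le\#\{i:\omega_i\le a+h\}$ for all $a$. The same holds with the lists exchanged. This proves the claim on the lengths.

Let $\vartheta\in\mathcal K$ be a primitive element, of degree $d$, of the field generated over $\mathbb R(s)$ by the entries of $E$. Write $e_i=\sum_{k<d}\vartheta^kr_{ik}$ with $r_{ik}\in\mathbb R(s)^m$. The span $\mathcal R$ of the $r_{ik}$ with $\omega_i\le a$ is rational and contains $\mathcal W_a$.

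Let $\omega_i\le a$ and $\hat\tau_j>a+h$, and let $f$ be row $j$ of $U^{-1}$. By (13),
$$\sum_{k<d}\vartheta^k\,(fr_{ik})=0.\tag{14}$$
The functions $fr_{ik}$ are meromorphic on all of $\mathbb C$. The minimal polynomial of $\vartheta$ over $\mathbb C(s)$ is invariant under conjugation, so it also has degree $d$. Analytic continuation therefore carries (14) to $d$ distinct branches of $\vartheta$. Their Vandermonde matrix is invertible, whence $fr_{ik}=0$ for all $k$.

Thus $U^{-1}r_{ik}$ has nonzero entries only where $\hat\tau_j\le a+h$. By (13), $Y^{-1}r_{ik}=ZU^{-1}r_{ik}$ has nonzero entries only at indices $l$ with $\omega_l\le a+2h$. Hence $r_{ik}\in\mathcal W_{a+2h}$. ∎

### E. Deriving the controller form

**Theorem 8.** *For system (1), with constant coefficients and $(F,B)$ controllable, the following statements about its smooth trajectories are equivalent:*

a) *There is a shift-free HCF (5), (6).*

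b) *There is a window state of shift $0$.*

c) *All subspaces $\mathcal W_a$ in (8) are rational.*

*In this case, every window state of shift $0$ has the lengths $\omega_1,\dots,\omega_m$ up to order. If $\operatorname{rank}Q_0=p$, their sum is $\sum_i\tau_i^-+\sum_j\tau_j^+$. The form can be chosen such that the $\alpha_{ij}$ have $L^2$ densities and $\sum_i\nu_i=n+\deg\det\mathcal B^-$.*

*For $A=0$ these statements hold for all $Q_0$, $Q_1$ and $C$, and one can take*
$$v=\hat B\,s^\kappa\big(u+Q_1x^+(1,\cdot)\big)\tag{15}$$
*with a constant invertible $\hat B$ and integers $\kappa_i\ge0$.*

*Proof.* By definition, a) implies b). Lemma 7 with $h=0$ shows that b) implies c), and it determines the lengths. If $\operatorname{rank}Q_0=p$, then $\operatorname{rank}\tilde Q=p$. Each row index then occurs exactly once among the $\pi(i)$, which gives the sum of the lengths.

Assume c). Since $S$ is unit upper triangular, we can choose rapidly increasing $\kappa_i$ such that $s^\kappa Ss^{-\kappa}=I+O(1/s)$. Apply Lemma 5 with $\hat\tau_i=\omega_i$. By Lemma 6, the resulting window state has shift $0$. It remains to derive (5).

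Write $\equiv$ for equality up to a matrix whose column $j$ lies in $\mathcal P_{-1}[0,\omega_j]$ for every $j$. Let $K$ consist of the first $m$ rows of $e^{-R}V^{-1}$. By (7), $K\Pi(1)=\operatorname{diag}(e^{s\tau_i^-})\tilde D$. Using (9), (10) and $0\le\tau_k^-+\beta_i\le\omega_i$ for $k\le i$, we obtain
$$
\begin{aligned}
s^\kappa K\Pi(1)Us^{-\nu}&=\operatorname{diag}(e^{s\tau_i^-})\,(s^\kappa Ss^{-\kappa})\operatorname{diag}(e^{s\beta_i})\,Z\\
&\equiv\operatorname{diag}(e^{s\omega_i})\,Z\ \equiv\ Z_\infty\operatorname{diag}(e^{s\omega_i}).
\end{aligned}\tag{16}
$$

Column $j$ of $\Pi(1)U$ lies in $\mathcal P[0,\omega_j]$. Hence the congruence (16) remains valid when $K$ is replaced by a sufficiently long truncation $\bar K$ of its series in $1/s$. This is the truncation used for absorbing boundary conditions in [14].

Adding the same integer to all $\kappa_i$ and $\nu_i$ changes neither $U$ nor (16). We may thus assume that $\kappa_i,\nu_i\ge0$ and that
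$$(\mathcal B^-,\mathcal B^+):=Z_\infty^{-1}s^\kappa\bar K$$
is polynomial. The matrix $\bar K$ is proper and its left $m\times m$ block is biproper. The conditions on $\mathcal B^\mp$ in Section III-B follow, and $\deg\det\mathcal B^-=\sum_i\kappa_i$.

With $v$ as in (6), we now have
$$v=\big(\operatorname{diag}(s^{\nu_i}e^{s\omega_i})+\check G\big)y,\qquad\check G_{ij}\in\mathcal P_{\nu_j-1}[0,\omega_j]\ \text{ entire}.$$
Split $\check G_{ij}$ into its Taylor polynomial of degree less than $\nu_j$ and a remainder $s^{\nu_j}\gamma_{ij}$. The polynomial gives the term $a_{ij}^\top\eta_j^{\rm O}$. The function $\gamma_{ij}$ is entire and lies in $\mathcal P_{-1}[0,\omega_j]$. By Lemma 2b), the remainder is the integral of $\eta_j^{\rm P}$ against an $L^2$ density. This is (5).

By (9), the function
$$e^{-s\sum_i\beta_i}\det U=s^{\sum_i(\nu_i-\kappa_i)}\,\frac{\det Z_1}{\det\tilde D}$$
is entire, has no zeros and lies in $\mathcal K$. It is therefore constant. As $Z_1$ is biproper and $\det\tilde D$ has degree $n$, we get $\sum_i\nu_i=n+\sum_i\kappa_i$.

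Finally, for $A=0$ the matrix $E$ is rational, so c) holds. Moreover, $K=(I,0)$, which gives (15). ∎

After the static feedback $u=\bar u-Q_1x^+(1,\cdot)$, the input term (15) is of the type called *discontinuous* in [3]. It is inverted by placing $\kappa_i$ integrators in front of $\bar u_i$.

In every shift-free HCF, static feedback for $v$ cancels the sum in (5) and leaves $m$ decoupled chains. Since $y$ is free, any two states in $\mathcal X$ can then be joined in any time greater than $\max_i\omega_i$.

### F. Unavoidable shifts

Let $h^*$ be the infimum of the shifts of all window states. Let $b_i$ be the least $b$ such that a rational subspace lies between $\mathcal W_{\omega_i}$ and $\mathcal W_b$. Let $c_i$ be the least $c\ge\omega_i$ such that $\mathcal W_c$ is rational.

**Theorem 9.** *Under the assumptions of Theorem 8,*
$$\tfrac12\max_i(b_i-\omega_i)\ \le\ h^*\ \le\ \tfrac12\max_i(c_i-\omega_i).$$
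*The upper bound is achieved with predictions only, that is, with $J=[0,h]$. In particular, if no shift-free HCF exists, then $h^*>0$.*

*Proof.* The lower bound is Lemma 7. It is positive unless all $\mathcal W_a$ are rational. For the upper bound, put
$$\hat\tau_i=\tfrac12\big(c_i+\min\{\omega_k:c_k=c_i\}\big).$$
Each space $\operatorname{span}_{\mathcal K}\{e_i:\hat\tau_i\le a\}$ is $\{0\}$ or one of the rational spaces $\mathcal W_{c_i}$. Also, $|\hat\tau_i-\omega_i|\le\frac12\max_k(c_k-\omega_k)$. Lemmas 5 and 6 apply. ∎

For generic couplings, the answer depends on the velocities alone. Let $\Delta(s)$ be the discriminant of $\chi(\mu,s)=\det(\mu I-M(s))$ with respect to $\mu$.

**Corollary 10.** *Assume in addition that the diagonal entries of $\Lambda$ are distinct and that $\Delta$ has only simple roots. For fixed $\Lambda$, the latter holds for all $A$ outside a proper algebraic subset. Then, with $\tau_j^+:=0$ for $j\le0$,*
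$$\omega_i=\tau_i^-+\tau^+_{p+1-i},\qquad h^*=\tfrac12\big(\max_i\omega_i-\min_i\omega_i\big),$$
*and the infimum is attained. A shift-free HCF exists if and only if these $m$ sums coincide.*

*Proof.* The roots of $\chi$ are $\mu_k=\theta_ks+O(1)$, where the $\theta_k$ are the distinct diagonal entries of $\Theta$. If $\chi$ had a nontrivial factorisation over $\mathbb C(s)$, the resultant of the monic factors would be a nonconstant polynomial whose square divides $\Delta$. So $\chi$ is irreducible.

A loop around a simple root of $\Delta$ exchanges two roots of $\chi$. The monodromy group, which is the Galois group over $\mathbb C(s)$, is thus transitive and generated by transpositions. It is therefore the full symmetric group.

Choose a left eigenvector $g(\mu)$ of $M$ for the eigenvalue $\mu$ over the field $\mathbb C(s)[\mu]/(\chi)$. Since $V^{-1}MV$ is diagonal, the rows of $\tilde D$ and $\tilde H$ are nonzero multiples of
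$$g_k=g(\mu_k)\begin{pmatrix}D\\H\end{pmatrix},\qquad k=1,\dots,m+p.$$
The Galois group permutes the $g_k$ arbitrarily. The first $m$ are independent, so any $m$ of them are independent.

In particular, for $i\le\min(m,p)$ the lower left $i\times i$ block of $\tilde Q$ is invertible. This forces $\pi(i)=p+1-i$, and the columns of $\tilde QS$ with $i>p$ vanish. The formula for $\omega_i$ follows.

The smallest $\omega_i$ is attained at some $i\le p+1$. The corresponding $e_i$ is annihilated by the last $m-i$ rows of $\tilde D$ and the last $i-1$ rows of $\tilde H$. It thus spans the common kernel of $m-1$ of the $g_k$. By Galois conjugation, a rational row that annihilates $e_i$ annihilates the common kernel of any $m-1$ of the $g_k$. It then annihilates every column of $\tilde D^{-1}$ and is zero. So the only rational subspace containing $e_i$ is $\mathcal K^m$, and both bounds in Theorem 9 take the stated value.

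It remains to prove genericity. The degree and leading coefficient of $\Delta$ do not depend on $A$. Multiple roots therefore occur on the zero set of a polynomial in $A$, and one example without them suffices.

Let $-\Theta A$ have diagonal entries $\rho_k$ and all other entries equal to $\varepsilon$. Choose the $\rho_k$ so that the lines $\theta_ks+\rho_k$ cross at pairwise distinct values $s_{kl}$. For $\varepsilon=0$, the roots of $\Delta$ are double roots at the $s_{kl}$. Near $(s,\varepsilon)=(s_{kl},0)$, reduction to the two-dimensional spectral subspace shows that $\Delta$ is a nonvanishing factor times
$$(\theta_k-\theta_l)^2(s-s_{kl})^2+4\varepsilon^2+O\big((|s-s_{kl}|+|\varepsilon|)^3\big).$$
Hence every double root splits for small $\varepsilon\ne0$. ∎

For example, let $m=2$, $n=p=0$ and $\tau_1^-<\tau_2^-$, and let $A$ have zero diagonal. Then
$$\Delta=(\tau_2^--\tau_1^-)^2s^2+4\tau_1^-\tau_2^-A_{12}A_{21}.$$
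Any two-way coupling, however weak, gives $h^*=(\tau_2^--\tau_1^-)/2$.

## V. Controller form of the benchmark system

From (3),
$$\tilde Q=\frac1{s+2}\begin{pmatrix}-s&2\\2&-s\end{pmatrix},\qquad\pi(1)=2,\quad\pi(2)=1,\qquad\omega_1=\omega_2=L:=l_1+l_2.$$
The off-diagonal entries are strictly proper, which reflects the smoothing of waves that cross the mass [11]. They are invisible in $Q_0$, but they determine the lengths. By Lemma 7, any window state with the lengths $2l_1,2l_2$ used in [3] needs a shift of at least $\delta:=l_2-l_1$.

Consider instead
$$y_1(t)=q_0(t-l_2)+\int_{t-l_2}^{t-l_1}w_2^-(\tau)\,d\tau,\qquad y_2(t)=w_2^-(t-l_1).$$
This is a flat output, since it arises from $y_0=(q_0,w_2^-)$ by a triangular matrix over $\mathcal E'$ with pure shifts on the diagonal. With $\zeta=\dot y_1-y_2$, (3) gives
$$
\begin{aligned}
w_2^+(t)&=\zeta(t+l_2),&\dot q_0(t)&=\zeta(t+l_2)+y_2(t+l_1),\\
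w_1^-(t)&=\tfrac12\ddot q_0(t)+\zeta(t+l_2),&\qquad w_1^+(t)&=-\tfrac12\ddot q_0(t)+y_2(t+l_1).
\end{aligned}
$$
These formulas and the definition of $y$ show that $y|_{[0,L]}=0$ implies $X(0)=0$.

Conversely, let $X(0)=0$. Solving (3) forwards with the $w_i^-$ and backwards with the $w_i^+$ gives $q_0=0$ on $[-l_1,l_1]$. Hence $w_2^-=0$ on $[-l_1,l_2]$ and $w_2^+=0$ on $[-l_2,l_1]$. So $y_2$ and $\zeta$ vanish on $[0,L]$, and $y_1(l_2)=0$. The window state thus has shift $0$.

At the actuated ends,
$$
\begin{aligned}
2x_1^-(1,t)&=\dot\zeta(t+L)+2\zeta(t+L)+\dot y_2(t+2l_1),&\quad x_2^-(1,t)&=y_2(t+L),\\
2x_1^+(1,t)&=-\dot\zeta(t+\delta)-\dot y_2(t)+2y_2(t),&x_2^+(1,t)&=\zeta(t).
\end{aligned}\tag{17}
$$
With $u=x^-(1,\cdot)-x^+(1,\cdot)$, this yields
$$
\begin{aligned}
\ddot y_1(t+L)&=2u_1(t)+\dot u_2(t)+\dot\zeta(t)-\dot\zeta(t+\delta)-2\zeta(t+L)\\
&\qquad-\dot y_2(t+2l_1)-\dot y_2(t)+2y_2(t),\\
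\dot y_2(t+L)&=\dot u_2(t)+\dot\zeta(t).
\end{aligned}
$$
Take $\nu=(2,1)$. Then $\dot\zeta(t+\tau)=\eta_1^{\rm P}(\tau,t)-\eta_2^{\rm P}(\tau,t)$ and $\zeta(t+L)=\zeta(t)+\int_0^L\dot\zeta(t+\tau)\,d\tau$. The equations are therefore a shift-free HCF with $v=(2u_1+\dot u_2,\ \dot u_2)$. No boundary feedback is needed here, and a single derivative replaces all shifts.

**Lemma 11.** *For $l_1<l_2$, the benchmark has no shift-free HCF with constant matrices $\mathcal B^\mp$.*

*Proof.* Suppose there is one, with flat output $\bar y$ and indices $\nu$. By Theorem 8, both lengths equal $L$. By (11) and (12), applied to both flat outputs, $y=T\bar y$ with $T\in GL_2(\mathcal K)$. As $T$ is entire, it is polynomial.

By (17), $(\mathcal B^-)^{-1}v=\sum_\theta e^{s\theta}G_\theta\,y$ with polynomial matrices $G_\theta$ and $\theta\in\{0,\delta,2l_1,L\}$. Compare this with (5) as an identity of distributions. The orders show that every $G_\theta Ts^{-\nu}$ is proper. Since the $\alpha_{ij}$ have no mass at $L$, the matrix $G_LTs^{-\nu}$ is biproper. So $G_{2l_1}G_L^{-1}$ must be proper.

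However,
$$G_L=\begin{pmatrix}\frac12s(s+2)&-\frac12(s+2)\\0&1\end{pmatrix},$$
and the second column of $G_L^{-1}$ is $(1/s,1)^\top$. This column is annihilated by the symbol $(s,-1)$ of $\zeta$. Hence $(G_{2l_1}G_L^{-1})_{12}=s/2$, even if $\delta=2l_1$. This is a contradiction. ∎

## VI. Concluding remarks

On smooth trajectories, the input shifts in the controller form of [3] can always be exchanged for a static boundary feedback and finitely many integrators. Lemma 11 shows that the dynamic compensator cannot be dropped in general. With constant in-domain couplings, shifts are unavoidable exactly when one of the subspaces $\mathcal W_a$ is not rational.

We have not determined the least order of the compensator in general, nor the value of $h^*$ when the bounds of Theorem 9 differ. The proofs rely on an exact modal decomposition, so spatially varying couplings and nonlinear boundary dynamics are not covered.
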